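# Label Selection for Kernel Regression Specification Testing with a Finite Pool of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression specification testing when $N$ covariate records are available and the analyst chooses which $n$ of them to label. The noise may be heteroskedastic and needs only a bounded variance. A root-$n$ pilot fit of the null model is assumed. For a linear null family, bounded departures in any reproducing kernel Hilbert ball, a known separation norm and any fixed pool, we determine the minimax detection boundary up to logarithmic factors. It is the critical radius of a convex program involving only second moments. One batch of labels attains it, so sequential labeling gains at most logarithmic factors. We then compute rates for i.i.d. pools, source index $r$ and eigenvalues of order $k^{-1/s}$. For Sobolev-type kernels with $r>s/4$ and $N\asymp n^b$, $1\le b<1+s/(2r)$, the squared boundary has exact order $(nN)^{-2r/(4r+s)}$. This is the classical rate with $n$ replaced by $\sqrt{nN}$. For $r>s/2$, no kernel with bounded eigenfunctions does better, while a permutation of the Sobolev eigenvalues reduces the gain to at most a logarithm.

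## 1 Introduction

Checking a parametric regression model requires responses, and these often have to be obtained record by record. In a chart review, for example, the covariates of all patients are on file, but only a few outcomes can be validated. The analyst must then decide which records to validate.

Let $m(x)=\mathbb E(Y\mid X=x)$ and let $\mathcal G=\{g(\cdot,\theta):\theta\in\Theta\subset\mathbb R^d\}$ be the null family. Write $\theta^\star$ for the least-squares parameter in $L^2(P_X)$, assumed unique, and put $\mathbf f=m-g(\cdot,\theta^\star)$. We test
$$
H_0:\ \mathbf f=0\qquad\text{against}\qquad H_1(\mathcal F,\Delta):\ \mathbf f\in\mathcal F,\quad \|\mathbf f\|_{L^2(P_X)}^2\ge\Delta. \tag{1.1}
$$
The leading example of $\mathcal F$ is the source ball $\mathcal F_{r,B}=\{f:\|f\|_r\le1,\ \|f\|_\infty\le B\}$. Here $\|f\|_r=\|\mathcal L^{-r}f\|_{L^2(P_X)}$, and $\mathcal L$ is the integral operator of a kernel $K$.

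Sang, Lin and Zhu (2026) asked whether inexpensive covariates improve such tests. Building on Balasubramanian et al. (2021) and Hagrass et al. (2024), they use unlabeled covariates to estimate a regularized operator. When the eigenvalues are of order $k^{-1/s}$, their test has boundary $n^{-4r/(4r+s)}$, which they prove optimal for $r\ge s/4$. For Sobolev kernels this is the rate already available without unlabeled data (Guerre and Lavergne, 2002; Ingster and Sapatinas, 2009).

Their lower bound assumes that the labeled records are a random sample. We let the analyst choose them. A pool $X_1,\dots,X_N$ is observed, each record carries one hidden response, and at most $n\le N$ responses are revealed. A *batch* rule chooses the records using the pool and external randomization. A *sequential* rule may also use the responses revealed so far.

Fix $\alpha\in(0,1/2)$. Let $\Delta^{\rm bat}$ be the infimum of the $\Delta$ for which some batch rule and test have both error probabilities at most $\alpha$, uniformly over (1.1). Define $\Delta^{\rm seq}\le\Delta^{\rm bat}$ in the same way for sequential rules.

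The closest earlier work is the active property testing of Balcan et al. (2012), continued by Blum and Hu (2018). It treats noiseless Boolean labels. Balcan et al. test unions of intervals by querying nearby pairs, and they characterize label complexity by a testing dimension defined through arbitrary priors. Other related work concerns design measures for lack-of-fit tests (Wiens, 1991), label-efficient and semi-supervised two-sample tests (Li et al., 2022; Lee et al., 2026), and variance reduction by active labeling (Zrnic and Candès, 2024; Wang et al., 2026). For *estimation* over Hölder classes, active sampling does not improve the minimax rate (Castro et al., 2005). We know of no earlier determination of the boundary of (1.1) for a finite pool with selected labels.

### 1.1 Contributions and Overview

• **A formula for every kernel and pool.** For linear null families and known $P_X$, Theorem 1 determines both boundaries up to logarithmic factors. It imposes no condition on eigenvalues, eigenfunctions or the location of the records.

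• **The value of unlabeled covariates.** For Sobolev-type kernels, Theorem 2 gives the minimax exponent for every $r>0$ and every polynomial pool size. When $r>s/4$, the effective sample size is $\sqrt{nN}$ until the parametric rate is nearly reached.

• **The spectrum does not determine the rate.** For $r>s/2$ and bounded eigenfunctions, Theorem 3 shows that $\sqrt{nN}$ is the best possible effective sample size. With the same eigenvalue decay, there are kernels for which selection gains at most a logarithm, and kernels with every intermediate exponent.

Section 2 constructs the test, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–C.

### 1.2 Notation

For functions, $\|\cdot\|$ and $\perp$ refer to $L^2(P_X)$. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|_F$ for the Frobenius norm. For a pool $\mathbf x=(x_1,\dots,x_N)$, put $f_{\mathbf x}=(f(x_1),\dots,f(x_N))^\top$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or $N$.

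## 2 Quadratic Statistics with Selected Labels

### 2.1 Designs and the Critical Radius

Let $\mathcal W_\ell$ be the set of symmetric $N\times N$ matrices $W$ that have zero diagonal, satisfy $\|W\|_F\le1$, and vanish outside $S\times S$ for some $S$ with $|S|\le\ell$. Such a matrix specifies records to label and a quadratic form in their residuals. The statistic of Sang, Lin and Zhu has this form, with $S$ a random sample and $W$ obtained from a regularized Gram matrix. A *design* is a finitely supported law $\mathcal D$ on $\mathcal W_\ell$.

For a symmetric matrix $\Sigma$, define
$$
\|\Sigma\|_{(n)}=\max_{W\in\mathcal W_n}\operatorname{Tr}(W\Sigma)=\max_{|S|\le n}\Big(\sum_{i,j\in S,\ i\ne j}\Sigma_{ij}^2\Big)^{1/2}.
$$
When $\mathcal G$ is a linear space, the alternative residuals form the set $\mathcal A(\Delta)=\{f\in\mathcal F:f\perp\mathcal G,\ \|f\|^2\ge\Delta\}$. Put
$$
\gamma_n(\Delta)=\inf\Big\{\|\Sigma\|_{(n)}:\ \Sigma\in\operatorname{conv}\{f_{\mathbf x}f_{\mathbf x}^\top:f\in\mathcal A(\Delta)\}\Big\},\qquad
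\delta_n(\mathbf x)=\inf\{\Delta>0:\gamma_n(\Delta)\ge1\}, \tag{2.1}
$$
with $\inf\emptyset=\infty$. In this game, nature chooses the second moments of the departure. The analyst then chooses the $n$ records that are most strongly correlated with one another.

### 2.2 The Thinned Test

Duality in (2.1) produces a design under which $\mathbf f_{\mathbf x}^\top W\mathbf f_{\mathbf x}$ is large on average. This alone gives no power, because the average may come from rare draws of $W$. However, labeling a fraction $1/M$ of the support divides both the cost and the signal-to-noise ratio by $M$. We can therefore trade the size of each draw against the number of draws.

Let $\widehat\epsilon_i=Y_i-g(X_i,\widehat\theta)$ for a pilot estimator $\widehat\theta$. Put $q=\lceil\log n\rceil$ and $\mathcal M=\{2^jq:j\ge1\}\cap[1,nB^2]$. Given a design $\mathcal D$ on $\mathcal W_\ell$ with $\ell\le n$, and constants $c_0,A>0$, proceed as follows.

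1. For each $M\in\mathcal M$, run a Poisson number of independent *probes*, with mean $\lambda_M=c_0Mn/(\ell\log^2n)$.
2. A probe draws $W\sim\mathcal D$ and colours the points of its support $S$ independently and uniformly from $\{1,\dots,M\}$. It requests the labels of colours $1,\dots,q$.
3. For each of these colours, let $\xi_j$ equal $M$ if $j$ has that colour and $0$ otherwise. With $w_i=\sum_jW_{ij}^2$, check the $|S|+1$ inequalities
$$
T:=\sum_{i,j}W_{ij}\xi_i\xi_j\widehat\epsilon_i\widehat\epsilon_j>AM,\qquad
|R_i|:=\Big|\sum_jW_{ij}\xi_j\widehat\epsilon_j\Big|>A\sqrt{Mw_i}\quad(i\in S). \tag{2.2}
$$
The probe *fires* if the same inequality holds for at least $q/2$ colours.
4. If more than $n/4$ labels are requested in total, accept without revealing them. Otherwise, reject if some probe fires.

The row statistics $R_i$ are needed when the signal passes through a few records, which thinning would usually discard. The dyadic division of the budget follows Levin's investment strategy (Goldreich, 2017); Jamieson et al. (2016) study a related trade-off in the search for a biased coin. The majority vote is the usual median device.

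## 3 Error Control and Detection Properties

**Assumption 1 (Noise).** Given the pool, the errors $e_i=Y_i-m(X_i)$ are independent and centered. The law of $e_i$ depends only on $X_i$ and has variance at most $2$.

Error probabilities are taken uniformly over these laws. Another variance bound changes only the constants. Our lower bounds use Gaussian errors with variances in $[1,2]$.

**Assumption 2 (Pilot fit).** The estimator $\widehat\theta$ uses a batch of at most $n/2$ labels. For a constant $\nu$, the event
$$
E_\nu=\Big\{\max_{i\le N}|g(X_i,\widehat\theta)-g(X_i,\theta^\star)|\le\nu n^{-1/2}\Big\}
$$
has probability at least $1-\alpha/2$, uniformly over the null and the alternatives.

This holds trivially for a simple null. For an i.i.d. pool and large $n$, it holds whenever $\nabla_\theta g$ is bounded and $\widehat\theta$ is uniformly root-$n$ consistent. An example is least squares with bounded, linearly independent regressors. The pilot labels may overlap with those used by the test.

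### 3.1 Size and Power of the Thinned Test

**Proposition 1.** *Fix the pool and let Assumption 1 hold. For every $\varepsilon>0$ there are $c_0,A,C_1,n_0$, depending only on $\varepsilon,B,\nu$, such that the following holds for $n\ge n_0$ and every design $\mathcal D$ on $\mathcal W_\ell$ with $\ell\le n$.*

*(i) Under $H_0$, $\mathbb P(\text{reject},E_\nu)\le\varepsilon$.*

*(ii) Suppose that $\max_i|\mathbf f(x_i)|\le B$ and that $Q=\mathbf f_{\mathbf x}^\top W\mathbf f_{\mathbf x}$ satisfies*
$$
\mathbb E_{\mathcal D}\big[Q\,\mathbf 1\{Q\ge C_1\log n\}\big]\ge C_1(\ell/n)\log^2n. \tag{3.1}
$$
*Then $\mathbb P(\text{accept},E_\nu)\le\varepsilon$. In particular, $\mathbb E_{\mathcal D}Q\ge3C_1\log^2n$ suffices.*

### 3.2 The Detection Boundary for an Arbitrary Kernel and Pool

**Theorem 1.** *Let $2\le n\le N$, and let the pool $\mathbf x$ be fixed and arbitrary. Let $P_X$ be any known probability measure. Let $\mathcal G$ be a finite-dimensional linear space and $\mathcal H$ a reproducing kernel Hilbert space, both contained in $L^2(P_X)$. Take*
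$$
\mathcal F=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le1,\ \max_i|f(x_i)|\le B\}.
$$
*If Assumptions 1 and 2 hold for this pool, then*
$$
\frac{c\,\delta_n(\mathbf x)}{\log N}\ \le\ \Delta^{\rm seq}\ \le\ \Delta^{\rm bat}\ \le\ C\,\delta_n(\mathbf x)\log^2n,
$$
*where $c,C>0$ depend only on $\alpha,B,\nu$.*

The ball $\mathcal F_{r,B}$ has this form whenever the eigenpairs of $\mathcal L$ satisfy $\sup_x\sum_k\sigma_k^{2r}\phi_k^2(x)\le B^2$. It has this form for every $r>0$ when $P_X$ is the empirical measure of the pool. In that finite-population problem, the design in the theorem is determined by the observed covariates.

The proof shows that Gaussian priors are nearly least favorable, even against sequential rules. It also shows that sequential labeling improves on a single batch by a factor of at most $C\log N\log^2n$.

### 3.3 Minimax Rates for Random Pools

We now let the pool be i.i.d. from $P_X$, average the error probabilities over it, take $\mathcal F=\mathcal F_{r,B}$, and let $n\to\infty$. The null family may be nonlinear.

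**Assumption 3 (Projection).** There are $\theta_0\in\Theta$, $c_g>0$ and a space $\mathcal T_0\subset L^2(P_X)$ of dimension at most $d$ with the following property. If $f\perp\mathcal T_0$ and $\|f\|_\infty\le c_g$, then $m=g(\cdot,\theta_0)+f$ has $\theta^\star=\theta_0$.

This is automatic for linear families. Sang, Lin and Zhu (2026, Lemma 5 and the proof of Theorem 2) verify it under their smoothness and identification conditions.

**Assumption 4 (Locality).** There are constants $c_L,C_L>0$ such that, for every integer $k\ge1$:

(i) There is a known partition $\mathcal C_k$ with cell probabilities in $[c_L/k,C_L/k]$ such that $\|\mathbb E(f\mid\mathcal C_k)\|^2\ge c_L\|f\|^2-C_Lk^{-2r/s}$ whenever $\|f\|_r\le1$.

(ii) There are functions $\psi_1,\dots,\psi_k$, bounded by one and with disjoint supports of probability at most $C_L/k$, such that $\|\psi_j\|^2\ge c_L/k$ and $\|\sum_ja_j\psi_j\|_r^2\le C_Lk^{2r/s-1}|a|^2$ for all $a\in\mathbb R^k$.

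We call such kernels Sobolev-type. Appendix C verifies the assumption for periodic Sobolev kernels and for the three univariate kernels in Examples 1–3 of Sang, Lin and Zhu. For $r\le1/2$, it also covers Matérn kernels on a cube under any density bounded above and away from zero. Define
$$
\rho_{n,N}=\max\Big\{N^{-\frac{4r}{4r+s}},\ \min\big(n^{-\frac12},\ (nN)^{-\frac{2r}{4r+s}}\big)\Big\}.
$$

**Theorem 2.** *Let Assumptions 1–4 hold, let $r>0$, and let $n\le N\asymp n^b$ for a fixed $b\ge1$.*

*(i) If $b<1+s/(2r)$ and $b\ne s/(4r)$, then $\Delta^{\rm seq}\asymp\Delta^{\rm bat}\asymp\rho_{n,N}$.*

*(ii) If $b=s/(4r)$, then $\rho_{n,N}/\sqrt{\log n}\lesssim\Delta^{\rm seq}\le\Delta^{\rm bat}\lesssim\rho_{n,N}$.*

*(iii) If $b\ge1+s/(2r)$, then $n^{-1}\lesssim\Delta^{\rm seq}\le\Delta^{\rm bat}\lesssim n^{-1}\log^2n$.*

*The tests use $P_X$ only through the partitions and constants of Assumption 4.*

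For $r>s/4$ we have $\rho_{n,N}=(nN)^{-2r/(4r+s)}$. To see why, note that a random subsample spreads its labels over all $k$ cells and has noise level $\sqrt k/n$. Labeling whole cells instead uses only about $kn/N$ of them, which lowers the noise level to $\sqrt{k/(nN)}$. For the Brownian bridge kernel with $r=1/2$, the rate improves from $n^{-4/5}$ to $(nN)^{-2/5}$.

For $r<s/4$, two further regimes come first. While $b\le(4r+s)/(8r)$, the selected labels give the same rate as labeling the whole pool. The rate then stays at $n^{-1/2}$ until $b$ reaches $s/(4r)$.

We next drop locality and keep only the spectral conditions of Sang, Lin and Zhu.

**Assumption 5 (Spectrum).** The positive eigenvalues of $\mathcal L$ satisfy $\sigma_k\asymp k^{-1/s}$ with $0<s<1$, and their normalized eigenfunctions are uniformly bounded.

Two families of kernels satisfy this assumption under uniform designs. For a permutation $\varsigma$ of the positive integers, let
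$$
K_\varsigma(x,y)=1+2\sum_{j\ge1}j^{-1/s}\cos\{2\pi\varsigma(j)(x-y)\},\qquad x,y\in[0,1].
$$
The identity permutation gives the periodic Sobolev kernel.

For the second family, put $\chi_j(x)=\sqrt2\cos(2\pi3^jx)$, $\varphi_1=1$, and $\varphi_a(x)=\sqrt2\cos\{\pi(a-1)x\}$ for $a\ge2$. For $0<\omega<1$, let $K^\omega$ be the kernel on $[0,1]^2$ with eigenfunctions $\varphi_a(x')\chi_j(x'')$ and eigenvalues $\max(a^{1/(1-\omega)},j^{1/\omega})^{-1/s}$, for $a,j\ge1$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $r>s/2$, and let $N\ge n$.*

*(i) For every kernel satisfying Assumption 5, $\Delta^{\rm seq}\gtrsim(nN)^{-2r/(4r+s)}$.*

*(ii) For $K_\varsigma$ with $\varsigma(2j)=3^j$ for all $j$, $\Delta^{\rm seq}\gtrsim(n\log N)^{-4r/(4r+s)}$.*

*(iii) For $K^\omega$ and $N\asymp n^b$, we have $\rho/\log n\lesssim\Delta^{\rm seq}\le\Delta^{\rm bat}\lesssim\rho\log^{5/2}n$, where*
$$
\rho=\max\{(nN)^{-2r/(4r+s)},\ n^{-4r/(4r+\omega s)}\}.
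$$

The kernel in (ii) has the same eigenvalues and eigenfunctions as the periodic Sobolev kernel; only their pairing differs. With $N\asymp n^{1+s/(2r)}$, the Sobolev boundary is nearly parametric. The permuted kernel gains at most a logarithm over the rate $n^{-4r/(4r+s)}$.

## 4 Concluding Remarks

When the analyst can choose the labels, unlabeled covariates can improve the detection boundary by a power of the sample size. The gain depends on whether the pool contains groups of strongly correlated records, and (2.1) measures this.

Our results require records whose responses can be obtained, so they do not apply to synthetic covariates. The tests also use the smoothness class and a variance bound, and we have not studied adaptation or finite-sample performance. The inner maximum in (2.1) is a densest-subgraph problem. The designs in Theorems 2 and 3 are explicit, but we do not know whether near-optimal designs can be computed efficiently for all kernels.

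## Appendix A Error Analysis

### A.1 Proof of Proposition 1

Write $v=\mathbf f_{\mathbf x}$ and $\widehat\epsilon_i=v_i+e_i+u_i$. On $E_\nu$ we have $\max_i|u_i|\le\nu n^{-1/2}$. We use no other property of $u$, so it may depend on all the data.

*Step 1: Moments for one colour.* Fix $W$, $M$ and a colour. The variables $\zeta_j=\xi_j(v_j+e_j)$, $j\in S$, are independent, with means $v_j$ and variances at most $\kappa M$, where $\kappa=B^2+2$. Put $R_i^0=(W\zeta)_i$ and $T^0=\zeta^\top W\zeta$. Since $W$ has zero diagonal,
$$
\mathbb ER_i^0=(Wv)_i,\quad \operatorname{Var}R_i^0\le\kappa Mw_i,\quad \mathbb ET^0=Q,\quad \operatorname{Var}T^0\le4\kappa M|Wv|^2+2\kappa^2M^2. \tag{A.1}
$$
On $E_\nu$ we have $|R_i-R_i^0|\le D_i$ and $|T-T^0|\le D$, where
$$
D_i=\frac{\nu}{\sqrt n}\sum_j|W_{ij}|\xi_j,\qquad D=\frac{2\nu}{\sqrt n}\sum_i\xi_i|R_i^0|+\frac{\nu^2}{n}\sum_{i,j}|W_{ij}|\xi_i\xi_j.
$$
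The variable $\xi_i$ has mean one and is independent of $R_i^0$. As $|S|\le n$, the Cauchy–Schwarz inequality gives
$$
\mathbb ED_i\le\nu\sqrt{w_i},\qquad \mathbb ED\le2\nu(|Wv|^2+\kappa M)^{1/2}+\nu^2. \tag{A.2}
$$

*Step 2: The budget.* The expected number of requests is at most $\sum_M\lambda_Mq\ell/M=c_0nq|\mathcal M|/\log^2n\le Cc_0n$. For small $c_0$, the number exceeds $n/4$ with probability at most $\varepsilon/4$.

*Step 3: The null.* Let $v=0$. For colour $a\le q$, condition on the points of each earlier colour and on their errors. Each remaining point has colour $a$ independently, with probability $1/(M-a+1)\le2/M$. Thus (A.1) and (A.2) hold conditionally, up to absolute factors.

By Markov's inequality, each of the events
$$
\{|T^0|+D>AM\},\qquad \{|R_i^0|+D_i>A\sqrt{Mw_i}\}
$$
has conditional probability at most $C/A$. These events depend only on the points of colour $a$ and their errors. By successive conditioning, a given one occurs for at least $q/2$ colours with probability at most $2^q(C/A)^{q/2}$. This is at most $n^{-5}$ for large $A$.

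There are at most $n+1$ events per probe and $O(n^2)$ probes in expectation. A union bound proves (i).

*Step 4: A good probe fires.* Call a probe good if $Q\ge A_1M$. The constants $A_2$ and then $A_1\ge1$ are chosen below. There are two cases.

- Suppose that $|(Wv)_i|>A_2\sqrt{Mw_i}$ for some $i$. By (A.1) and (A.2), the probability that $|R_i^0|-D_i\le A\sqrt{Mw_i}$ is at most $(\sqrt\kappa+\nu)/(A_2-A)$. Choose $A_2$ to make this at most $\varepsilon/8$.
- Otherwise $|Wv|^2\le A_2^2M$, because $\sum_iw_i\le1$. Then $\mathbb E|T^0-Q|+\mathbb ED\le CM$. For a good probe, $\mathbb P(T^0-D\le AM)\le C/(A_1-A)$. Choose $A_1$ to make this at most $\varepsilon/8$.

In either case, apply Markov's inequality to the number of failing colours. The probability that $E_\nu$ holds and a given good probe does not fire is at most $\varepsilon/4$.

*Step 5: A good probe exists.* Since $Q\le nB^2$ and the scales are dyadic,
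$$
\sum_{M\in\mathcal M}M\,\mathbf 1\{Q\ge A_1M\}\ge\frac{Q}{2A_1}\mathbf 1\{Q\ge2qA_1\}.
$$
The number of good probes is Poisson with mean $\sum_M\lambda_M\mathcal D(Q\ge A_1M)$. If $C_1\ge4A_1$, then (3.1) makes this mean at least $c_0C_1/(2A_1)$. For large $C_1$, a good probe therefore exists with probability at least $1-\varepsilon/4$.

Goodness does not depend on the colours or the errors, so Step 4 applies to the first good probe. Together with Step 2, this proves (ii). The last assertion follows from $Q\le Q\mathbf 1\{Q\ge C_1\log n\}+C_1\log n$. ∎

### A.2 The Information Available to a Sequential Rule

**Lemma 1.** *Let $\Sigma\succeq0$ have diagonal entries at most one, and let $2\le n\le N$. Suppose that $Y\sim N(0,I+\Sigma)$ under $\mathbb P_1$ and $Y\sim N(0,I+\operatorname{diag}\Sigma)$ under $\mathbb P_0$. For any sequential rule, the divergence $\mathrm{KL}(\mathbb P_1,\mathbb P_0)$ between the laws of the revealed data satisfies*
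$$
\mathrm{KL}\le\max_{|S|\le n}\sum_{j\in S}\ \sum_{i\le N,\ i\ne j}\Sigma_{ij}^2, \tag{A.3}
$$
$$
\mathrm{KL}\le4\log(1+N)\,\|\Sigma\|_{(n)}^2. \tag{A.4}
$$

We use the chain rule, as is customary in adaptive sensing (Castro et al., 2014), and the method of mixtures (de la Peña et al., 2004). Absorbing a random mean into the null variance is familiar from variance estimation (Wang et al., 2008).

*Proof.* Condition on the external randomization and extend the rule so that it reveals exactly $n$ labels $i_1,\dots,i_n$. Under $\mathbb P_1$, write $Y=v+e$ with independent $v\sim N(0,\Sigma)$ and $e\sim N(0,I)$. All expectations below are under $\mathbb P_1$.

Adaptive selection does not change the form of the posterior. After $t$ steps, with $S=\{i_1,\dots,i_t\}$, the coordinate $v_i$ is Gaussian with some mean $\mu_{t,i}$ and variance $\Sigma_{ii}-V_{t,i}$, where
$$
V_{t,i}=\Sigma_{iS}(I+\Sigma_{SS})^{-1}\Sigma_{Si}\le\sum_{j\in S}\Sigma_{ij}^2. \tag{A.5}
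$$
For each $i$, the process $\mu_{t,i}$ is a martingale started at zero. Its increments are conditionally Gaussian, and its predictable variation is $V_{t,i}$.

Put $\tau_i=t-1$ if $i_t=i$, and $\tau_i=n$ if $i$ is never labeled. This is a stopping time, and $i$ is not among the first $\tau_i$ labels. Abbreviate $\mu_i=\mu_{\tau_i,i}$ and $V_i=V_{\tau_i,i}$.

When $i$ is labeled, its conditional laws are $N(\mu_i,a-V_i)$ and $N(0,a)$, where $a=1+\Sigma_{ii}$. Since $V_i/a\le1/2$, their divergence is
$$
\frac{\mu_i^2}{2a}-\frac12\Big\{\log\Big(1-\frac{V_i}a\Big)+\frac{V_i}a\Big\}\le\frac{\mu_i^2}2+\frac{V_i}4.
$$
By the chain rule, $\mathrm{KL}\le\mathbb E\sum_{i\text{ labeled}}(\mu_i^2/2+V_i/4)$.

For (A.3), extend this sum to all $i\le N$. Optional stopping gives $\mathbb E\mu_i^2=\mathbb EV_i$, and (A.5) bounds $\sum_iV_i$ by the right side of (A.3).

For (A.4), let $\Gamma=\|\Sigma\|_{(n)}^2$. If $\Gamma=0$, the two laws coincide. Otherwise put $h=\Gamma/n$. Mixing the martingales $\exp(\lambda\mu_{t,i}-\lambda^2V_{t,i}/2)$ over $\lambda\sim N(0,1/h)$ shows that
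$$
G_i=(1+V_i/h)^{-1/2}\exp\Big\{\frac{\mu_i^2}{2(V_i+h)}\Big\}
$$
has mean one. Let $G=\sum_{i\le N}G_i$. By (A.5), $\sum_{i\text{ labeled}}V_i\le\Gamma$. Hence every labeled $i$ satisfies
$$
\mu_i^2\le2(V_i+h)\log\{(1+n)^{1/2}(1+G)\}.
$$
Summing over the labeled records and applying Jensen's inequality gives $\mathbb E\sum_{i\text{ labeled}}\mu_i^2\le6\Gamma\log(1+N)$. This proves (A.4). ∎

We apply the lemma as follows. Let $f$ be a centered Gaussian random function with pointwise variance at most one, and let $\Sigma$ be its covariance on the pool. Compare the mean $g(\cdot,\theta_0)+f$ with $N(0,1)$ errors against the null mean $g(\cdot,\theta_0)$ with $N(0,1+\operatorname{Var}f(x))$ errors. By Pinsker's inequality, the two worst-case error probabilities of any procedure sum to at least
$$
1-\mathbb P\{g(\cdot,\theta_0)+f\text{ is not in }H_1(\mathcal F,\Delta)\}-(\mathbb E\,\mathrm{KL}/2)^{1/2}. \tag{A.6}
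$$
The expectation is over the pool when it is random. If (A.6) exceeds $2\alpha$, then $\Delta^{\rm seq}\ge\Delta$.

## Appendix B Proof of the Main Results

### B.1 Proof of Theorem 1

Pairing quadratic tests with Gaussian priors is classical when all coordinates are observed (Ermakov, 1991). Proposition 1 and Lemma 1 allow us to do so when the coordinates are selected.

*Part 1. Upper bound.* If $f\in\mathcal A(a\Delta)$ with $a\ge1$, then $f/\sqrt a\in\mathcal A(\Delta)$. Hence $\gamma_n(a\Delta)\ge a\gamma_n(\Delta)$. Take $\varepsilon=\alpha/2$ in Proposition 1, let $\Delta>\delta_n(\mathbf x)$, and put $\Delta'=3C_1\Delta\log^2n$. Then $\gamma_n(\Delta')\ge3C_1\log^2n$.

If $\mathcal A(\Delta')$ is empty, the test that always accepts suffices. This covers $n<n_0$ after enlarging $C_1$, since $\gamma_n\le nB^2$ on nonempty classes.

Otherwise, apply the minimax theorem to the bilinear form $\operatorname{Tr}(W\Sigma)$ on $\operatorname{conv}\mathcal W_n$ and the closure of the convex hull in (2.1). Both sets are compact and convex. We obtain a design $\mathcal D$ with
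$$
\mathbb E_{\mathcal D}\,f_{\mathbf x}^\top Wf_{\mathbf x}\ge\gamma_n(\Delta')\qquad\text{for all }f\in\mathcal A(\Delta').
$$
By Proposition 1 and Assumption 2, the thinned test has both errors at most $\alpha$. With the pilot, it uses at most $n$ labels in one batch. Let $\Delta\downarrow\delta_n(\mathbf x)$.

*Part 2. Lower bound.* Let $0<\Delta<\delta_n(\mathbf x)$. There are finitely many $f_a\in\mathcal A(\Delta)$ and probabilities $p_a$ with $\|\sum_ap_af_{a,\mathbf x}f_{a,\mathbf x}^\top\|_{(n)}<1$. For independent standard normal variables $Z_a$, set
$$
f=\sqrt\eta\sum_a\sqrt{p_a}\,Z_af_a,\qquad \eta=c'/\log(1+N).
$$
Then $f\perp\mathcal G$, $\mathbb E\|f\|_{\mathcal H}^2\le\eta$ and $\operatorname{Var}f(x_i)\le\eta B^2$. Therefore $\mathbb P(f\notin\mathcal F)\le\eta+2Ne^{-1/(2\eta)}$.

The variable $\|f\|^2$ is distributed as $\sum_a\lambda_aZ_a^2$, where $\lambda_a\ge0$ and $\Lambda:=\sum_a\lambda_a\ge\eta\Delta$. For $c''>0$, Chernoff's bound gives
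$$
\mathbb P(\|f\|^2\le c''\Lambda)\le e^{1/2}\prod_a\{1+\lambda_a/(c''\Lambda)\}^{-1/2}\le(ec'')^{1/2}.
$$
Finally, (A.4) gives $\mathrm{KL}\le4\eta^2\log(1+N)$. For small $c'$ and $c''$, the bound (A.6) at separation $c''\eta\Delta$ exceeds $2\alpha$. Let $\Delta\uparrow\delta_n(\mathbf x)$. ∎

### B.2 Proof of Theorem 2

Write $\rho=\rho_{n,N}$, $\rho_1=(nN)^{-2r/(4r+s)}$ and $k=\lceil\rho^{-s/(2r)}\rceil$. Note that $\rho\le\rho_1$.

*Part 1. Upper bounds.* In case (iii), discard records until $\rho$ is between one and two times $n^{-1}\log^2n$. We may thus assume $\rho\ge n^{-1}\log^2n$ in all cases. We show that separation $A_3\rho$ suffices for a large constant $A_3$.

*Step 1: Selecting cells.* Use only the first $N'$ records, where $N'$ is Poisson with mean $N/2$. The event $N'>N$ has vanishing probability and can be ignored. The counts in the cells of $\mathcal C_k$ are then independent Poisson variables.

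Put $\ell=\max\{2,\lfloor c_LN/(4k)\rfloor\}$. Since $N/k\le1/(n\rho_1^2)\le n/\log^4n$, we have $\ell=o(n)$. Call a cell *full* if it contains at least $\ell$ records. Each cell is full with probability of order $\varpi=\min(1,N^2/k^2)$.

Let $J=\min(k\varpi,n/\ell)$ and $\tau=\sqrt J/\ell$. Considering $N\ge k$ and $N<k$ separately gives
$$
\frac\tau J\asymp\max\Big\{\frac{\sqrt k}N,\ \min\Big(n^{-1/2},\sqrt{\frac k{nN}}\Big)\Big\}\lesssim\rho. \tag{B.1}
$$
We also have $\ell J\rho/\log n\to\infty$. This is immediate if $J=n/\ell$. Otherwise $J=\min(k,N^2/k)$ is at least a positive power of $n$, and (B.1) gives $\ell J\rho\gtrsim\sqrt J$.

Select each full cell independently with probability $c_1J/(k\varpi)$. The cells enter the selected set $\mathcal J$ independently, each with probability of order $J/k$. For small $c_1$, we have $|\mathcal J|\le J/4$ with probability at least $1-\alpha/8$. On this event, label the first $\ell$ records of each selected cell, at a cost of at most $n/4$. Off this event, the test in Step 2 accepts.

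*Step 2: A test for diffuse departures.* For a cell $C$, let $\mu_C=\mathbb E\{\mathbf f(X)\mid X\in C\}$. Let $\widehat U_C$ be the average of $\widehat\epsilon_i\widehat\epsilon_j$ over distinct pairs among its first $\ell$ records. Define $U_C^0$ in the same way from $\epsilon_i=\mathbf f(X_i)+e_i$.

Given $\mathcal J$, the $U_C^0$ are independent, with means $\mu_C^2$ and variances $O(\mu_C^2/\ell+\ell^{-2})$. On $E_\nu$,
$$
|\widehat U_C-U_C^0|\le D_C:=\frac{2\nu}{\ell\sqrt n}\sum_i|\bar\epsilon_{-i}|+\frac{\nu^2}n,
$$
where $\bar\epsilon_{-i}$ averages the other $\ell-1$ residuals. Moreover, $\mathbb ED_C\lesssim(|\mu_C|+\ell^{-1/2})/\sqrt n$.

Put $H=\sum_{C\in\mathcal J}\mu_C^2$. Using $|\mathcal J|\le J\le n/\ell$ and $1/\ell\le\tau$, we obtain
$$
\mathbb E\Big\{\Big|\sum_{\mathcal J}U_C^0-H\Big|+\sum_{\mathcal J}D_C\ \Big|\ \mathcal J\Big\}\lesssim\tau+\sqrt{H\tau}.
$$
Reject when $\sum_{\mathcal J}\widehat U_C>A_4\tau$. By Markov's inequality, for large $A_4$ a false rejection on $E_\nu$ has probability at most $\alpha/8$. For large $A_5$, an acceptance on $E_\nu$ has conditional probability at most $\alpha/8$ whenever $H\ge A_5\tau$.

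*Step 3: A test for concentrated departures.* Also run the thinned test, with $\varepsilon=\alpha/8$ and the following design. Choose a cell uniformly. If it is full, set $W_{ij}=\{\ell(\ell-1)\}^{-1/2}$ for distinct $i,j$ among its first $\ell$ records. Otherwise set $W=0$. The combined procedure rejects if either test rejects. It uses at most $n$ labels and has level at most $\alpha$.

*Step 4: Power.* If $\|\mathbf f\|^2\ge A_3\rho$, Assumption 4(i) gives $\sum_C\mu_C^2\gtrsim A_3k\rho$. Call $C$ *large* if $\ell\mu_C^2\ge4C_1\log n$, and *small* otherwise. One of the two groups carries at least half of this sum.

Suppose the small cells do. Their contribution $H'$ to $H$ satisfies
$$
\mathbb EH'\gtrsim A_3J\rho,\qquad \operatorname{Var}H'\le(4C_1\log n/\ell)\,\mathbb EH'=o\{(\mathbb EH')^2\}.
$$
By (B.1), for large $A_3$ we have $H\ge A_5\tau$ with probability tending to one. Step 2 then applies.

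Suppose the large cells do. Then $\ell\ge4C_1B^{-2}\log n$, so each cell is full with probability tending to one. In a full large cell, let $U_C$ be the pair average of $\mathbf f(X_i)\mathbf f(X_j)$. It has mean $\mu_C^2$ and variance $O(\mu_C^2/\ell+\ell^{-2})=o(\mu_C^4)$.

With probability tending to one, uniformly over large cells, the cell therefore yields $Q\ge\ell U_C/2\ge\ell\mu_C^2/4\ge C_1\log n$. By Markov's inequality, the cells for which this holds carry half of $\sum_{C\text{ large}}\mu_C^2$ with probability tending to one. The left side of (3.1) is then at least $cA_3\ell\rho\ge cA_3(\ell/n)\log^2n$, and Proposition 1 applies.

*Part 2. Lower bounds.* Take $(d+1)k$ functions from Assumption 4(ii) and divide them into $k$ groups of size $d+1$. As in Sang, Lin and Zhu, each group has a combination $\widetilde\psi_j\perp\mathcal T_0$ with a unit coefficient vector. For small $\eta$, set
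$$
f=\sqrt{\eta\rho}\sum_{j\le k}Z_j\widetilde\psi_j.
$$
With probability tending to one, $\|f\|_r^2\le C\eta$, $\|f\|^2\ge c\eta\rho$ and $\|f\|_\infty^2\le C\rho\log k=o(1)$. By Assumption 3, $f$ is then an admissible residual.

Let $N_j$ count the records in the support of $\widetilde\psi_j$. The entry $\Sigma_{ii'}$ vanishes unless both records lie in the same support, and it is at most $\eta\rho$ in absolute value. Thus (A.3) gives
$$
\mathbb E\,\mathrm{KL}\lesssim\eta^2\rho^2\min\{N^2/k,\ n\,\mathbb E\max_jN_j\}.
$$
Binomial tail bounds give $\mathbb E\max_jN_j\lesssim N/k+\log k$. If $N/k$ is at most a negative power of $k$, then $\mathbb P(N_j\ge a)\le(CN/k)^a$ gives $\mathbb E\max_jN_j=O(1)$.

If $\rho=N^{-4r/(4r+s)}$, the first term of the minimum yields $\mathbb E\,\mathrm{KL}\lesssim\eta^2$. Otherwise there are three cases.

- If $b<s/(4r)$, then $\rho=n^{-1/2}$ and $\mathbb E\max_jN_j=O(1)$. Hence $\mathbb E\,\mathrm{KL}\lesssim\eta^2$.
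- If $b>s/(4r)$, then $\rho=\rho_1$, and $N/k\asymp1/(n\rho^2)$ is a positive power of $n$. Again $\mathbb E\,\mathrm{KL}\lesssim\eta^2$.
- If $b=s/(4r)$, then $N\asymp k$ and $\mathbb E\,\mathrm{KL}\lesssim\eta^2\log n$.

Take $\eta$ to be a small constant, divided by $\sqrt{\log n}$ in the last case, and apply (A.6).

For the bound $1/n$, use the construction with $k=1$ and the fixed departure $\sqrt{\eta/n}\,\widetilde\psi_1$. With standard normal errors under both hypotheses, any $n$ labels have divergence at most $\eta/2$. ∎

### B.3 Proof of Theorem 3

Parts (i) and (ii) use the same prior. Let $\rho$ be the claimed lower bound and put $k=\lceil\rho^{-s/(2r)}\rceil$. Take $k+d$ eigenfunctions with eigenvalues $\gtrsim k^{-1/s}$. Their span contains $k$ orthonormal functions orthogonal to $\mathcal T_0$. Collect these in a vector $\Psi(x)$, which satisfies $|\Psi(x)|^2\le Ck$, and set
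$$
f=\sqrt{\eta\rho/k}\;Z^\top\Psi,\qquad Z\sim N(0,I_k).
$$
With probability tending to one, $\|f\|^2\ge\eta\rho/2$, $\|f\|_r^2\le C\eta$ and $\|f\|_\infty^2\le C\rho k$. The last quantity tends to zero because $r>s/2$. The covariance on the pool is $\Sigma_{ij}=(\eta\rho/k)\Psi(X_i)^\top\Psi(X_j)$. By (A.6), it remains to show that $\mathbb E\,\mathrm{KL}\lesssim\eta^2$.

*Part (i).* Use the first $k+d$ eigenfunctions, and put $G=\sum_i\Psi(X_i)\Psi(X_i)^\top$. Then $\sum_i\Sigma_{ij}^2\le C\eta^2\rho^2\lambda_{\max}(G)/k$ for every $j$.

For a sum $G$ of independent positive semidefinite $k\times k$ matrices with norms at most $L$, the matrix Chernoff bound states that $\mathbb E\lambda_{\max}(G)\le(e-1)\lambda_{\max}(\mathbb EG)+L\log k$ (Tropp, 2015, Theorem 5.1.1). Here it gives $\mathbb E\lambda_{\max}(G)\lesssim N+k\log k\lesssim N$, because $k\lesssim N^{2/3}$. By (A.3),
$$
\mathbb E\,\mathrm{KL}\lesssim\eta^2\rho^2nN/k\lesssim\eta^2.
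$$

*Part (ii).* Use $\chi_1,\dots,\chi_{k+d}$, whose eigenvalues are $(2j)^{-1/s}$. Every nonempty product of distinct $\chi_j$ has mean zero. Also, $e^{ay}\le\cosh a+y\sinh a$ for $|y|\le1$. These facts give the classical lacunary bound (see Rudin, 1960)
$$
\mathbb E\exp\Big\{\sum_ja_j\chi_j(X)\Big\}\le\prod_j\cosh(\sqrt2a_j)\le e^{|a|^2}. \tag{B.2}
$$
For $i\ne j$ and given $X_j$, the variable $\Psi(X_i)^\top\Psi(X_j)$ is therefore sub-Gaussian with variance proxy $Ck$. It follows that $\mathbb E\max_{i\ne j}\Sigma_{ij}^2\lesssim\eta^2\rho^2\log N/k$. By (A.4),
$$
\mathbb E\,\mathrm{KL}\lesssim\eta^2\rho^2n^2\log^2N/k\lesssim\eta^2.
$$

*Part (iii).* The eigenfunctions with $a=1$ are the $\chi_j(x'')$, with eigenvalues $j^{-1/(\omega s)}$. The argument of part (ii) thus applies with $\omega s$ in place of $s$. Together with part (i), it proves the lower bound.

For the upper bound, put $k=\lceil\rho^{-s/(2r)}\rceil$, $k_1=\lceil4k^{1-\omega}\rceil$, $k_2=\lfloor k^\omega\rfloor$ and $\Phi=(\chi_1,\dots,\chi_{k_2})^\top$. Divide the range of $x'$ into $k_1$ equal intervals. Let $\Pi$ be the projection onto functions $a(x')^\top\Phi(x'')$ with $a$ constant on each interval.

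The component of $\mathbf f$ with eigenvalues below $k^{-1/s}$ has norm at most $k^{-r/s}$. Poincaré's inequality in $x'$, applied to the remaining component, gives $\|\mathbf f-\Pi\mathbf f\|\le\|\mathbf f\|/4+k^{-r/s}$. Hence $\|\Pi\mathbf f\|^2\ge3\|\mathbf f\|^2/4$ whenever $\|\mathbf f\|^2\ge16\rho$.

Put $\ell=\min\{n,\lfloor N/(2k_1)\rfloor\}$ and $J=\min\{k_1,\lfloor n/\ell\rfloor\}$. Then $J\ell\asymp n$ and
$$
\frac{\sqrt{k_2}}{\ell\sqrt J}\asymp\max\Big\{\sqrt{\frac k{nN}},\ \frac{\sqrt{k_2}}n\Big\}\lesssim\rho. \tag{B.3}
$$
Write $\Phi_i=\Phi(X_i'')$. Since $k_1\lesssim N^{2/3}$, all intervals contain at least $\ell$ records with probability tending to one. By (B.2), we also have $\max_{i\ne j}|\Phi_i^\top\Phi_j|\le L:=C\sqrt{k_2\log N}$ with probability tending to one. The test accepts if either event fails.

Otherwise, choose $J$ intervals uniformly without replacement. Set $W_{ij}=\Phi_i^\top\Phi_j/(L\ell\sqrt J)$ for distinct $i,j$ among the first $\ell$ records of the same chosen interval. This defines a design on $\mathcal W_n$, and
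$$
\mathbb E_{\mathcal D}Q=(\ell-1)\sqrt J\,\bar U/L.
$$
Here $\bar U$ is the average, over all intervals, of the $U$-statistics with kernel $\mathbf f(X_i)\mathbf f(X_j)\Phi_i^\top\Phi_j$.

In an interval $I$, put $\mu_I=\mathbb E(\mathbf f\Phi\mid I)$. The kernel has mean $|\mu_I|^2$ and second moment at most $B^4k_2$. Its first projection has variance at most $B^2|\mu_I|^2$. Given the interval counts, we therefore have
$$
\mathbb E\bar U=\|\Pi\mathbf f\|^2,\qquad \operatorname{Var}\bar U\lesssim\frac{\|\Pi\mathbf f\|^2}{k_1\ell}+\frac{k_2}{k_1\ell^2}\lesssim\frac{\|\Pi\mathbf f\|^2}n+\rho^2.
$$
If $\|\mathbf f\|^2\ge A_6\rho\log^{5/2}n$, then $\bar U\ge\|\mathbf f\|^2/2$ with probability tending to one. By (B.3), $\mathbb E_{\mathcal D}Q\ge cA_6\log^2n$. Proposition 1 completes the proof for large $A_6$. ∎

## Appendix C Examples Satisfying the Locality Assumption

Let $P_X$ have a density on $[0,1]^p$ that is bounded above and away from zero. Suppose that the RKHS norm $\|\cdot\|_K$ dominates the Sobolev norm of order $\beta=p/(2s)$. Let $\Pi_k$ be the conditional expectation on a grid of about $k$ equal cubes.

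Poincaré's inequality, combined with Sobolev interpolation when $\beta>1$, gives
$$
\|h-\Pi_kh\|\le\|h\|/4+Ck^{-1/(2s)}\|h\|_K.
$$
Suppose $\|f\|_r\le1$, and let $h$ be the component of $f$ with eigenvalues at least $\lambda$. Then $\|h\|_K\le\lambda^{-1/2}\|f\|$ and $\|f-h\|\le\lambda^r$. Taking $\lambda=16C^2k^{-1/s}$ yields $\|f-\Pi_kf\|\le\|f\|/2+C'k^{-r/s}$. This proves Assumption 4(i) for every $r>0$.

For part (ii), place a rescaled smooth bump in the interior of each cube. By scaling and interpolation, $\sum_ja_j\psi_j$ has squared Sobolev norm $O(k^{2t/p-1}|a|^2)$ at each fixed order $t\ge0$.

- For periodic Sobolev kernels under the uniform design, $\|\cdot\|_r$ is equivalent to the Sobolev norm of order $t=pr/s$. This proves part (ii) for all $r$.
- The same argument covers the Brownian bridge, Chebyshev and transformed cosine kernels of Sang, Lin and Zhu. One first makes their monotone change of variable and then takes the odd or even periodic extension.
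- For a Matérn kernel, $\|\cdot\|_K$ is equivalent to the Sobolev norm of order $\beta$. The inequality $\|f\|_r\le\|f\|^{1-2r}\|f\|_K^{2r}$ then proves part (ii) for $r\le1/2$, under any density as above.
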